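# ROOT-$n$ FUNCTIONAL INVERSE REGRESSION AND THE SMOOTHNESS OF THE LINK

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $\sqrt n$ theorem of Ferré and Yao (2005) for the covariance operator of $E(X|Y)$ rests on regularity assumptions about the inverse regression curve. We determine when the rate follows from the regression model itself. Suppose that there are $D$ indices, that they and the noise have a smooth joint density, that the link has smoothness $k$, and that the distribution function of $Y$ is Hölder of order $\gamma$. For $k\gamma>D+1$, the minimax rate is $n^{-1/2}+n^{-1+(D+1)/(k\gamma)}$, up to a logarithmic factor in the second term. Uniform $\sqrt n$-consistency is possible if and only if $k\gamma>2(D+1)$, and a central limit theorem then holds. One estimate attains these rates without knowledge of $D$, $k$ or $\gamma$. It is also $\sqrt n$-consistent under the assumptions of Ferré and Yao.

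*Key words and phrases:* Dimension reduction, functional data analysis, inverse regression, minimax rate, Sard's theorem.

## 1. Introduction

Suppose that a real quantity $Y$, such as the fat content of a meat sample, is to be predicted from a curve $X$, such as its spectrum. Functional inverse regression (Ferré and Yao (2003), following Li (1991)) assumes that the curve acts through a few indices:

$$Y=g(\langle\theta_1,X\rangle,\ldots,\langle\theta_D,X\rangle,\varepsilon),\tag{1}$$

where the link $g$ is unknown and the real variable $\varepsilon$ is independent of $X$. The $\theta_j$ span the Effective Dimension Reduction (EDR) space. The method is built on the covariance operator $\Gamma_e$ of $r(Y)=E(X|Y)$.

The main theorem of Ferré and Yao (2005) gives the rate $1/\sqrt n$ for a kernel estimate of $\Gamma_e$. It requires that $r$ and the density $f$ of $Y$ have bounded derivatives of some order $l\ge2$, and that

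$$\sqrt n\,E\big(\|r(Y)\|^2\,1_{\{f(Y)<e_n\}}\big)\to0,\qquad e_n\asymp n^{-c_2},\quad 0<c_2<1/4.\tag{2}$$

These requirements do not follow from smoothness of $g$. A cubic link can make $r$ discontinuous, and (2) fails in the Gaussian linear model.

Other results of this kind also begin with the inverse regression. For multivariate regressors, Hsing and Carroll (1992) and Zhu and Ng (1995) restrict the variation and the tails of $r$, Zhu and Fang (1996) assume differentiability, and Da Veiga, Loubes and Solís (2011) obtain efficiency from conditions on the joint density of $(X,Y)$. For the scalar version of $\Gamma_e$, Klein and Rochet (2024) reach the efficient variance when the conditional mean and variance are bounded and Lipschitz. Dette and Han (2026) reach it when $r$ can be estimated at rate $o_p(n^{-1/4})$. In the functional case, Chen, Tian, Huang, Lin and Liu (2023) estimate the range of $\Gamma_e$ at rate $1/\sqrt n$ under a stability condition on $r$, but their bound for the operator itself retains a bias term.

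Here we assume no regularity of $r$. Let the link have smoothness $k$, and let the distribution function of $Y$ be Hölder of order $\gamma$. For smooth designs, including the Gaussian one, we prove that $\Gamma_e$ can be estimated uniformly at rate $1/\sqrt n$ exactly when

$$k\gamma>2(D+1).$$

For $D+1<k\gamma\le2(D+1)$, the minimax rate is $n^{-1+(D+1)/(k\gamma)}$ up to logarithms. To our knowledge, neither the threshold nor this rate was known, even in finite dimension.

The difficulty comes from the critical points of $g$, which may be degenerate and infinite in number. Regularity of the density of $Y$ has been studied for polynomials of Gaussian variables by Bogachev, Kosov and Zelenov (2018), and under a nondegeneracy assumption on the gradient by Kosov (2018). We make no assumption of that type, and we have to control a ratio of densities whose denominator can be very small or infinite. Our upper bound borrows the local polynomial approximation from Yomdin's (1983) quantitative Sard theorem. Our lower bound combines nested cubes, in the spirit of Whitney's (1935) example, with moment matching as in Lepski, Nemirovski and Spokoiny (1999).

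Section 2 gives the regularity that $r$ inherits from the model. Section 3 contains the upper and lower bounds for $\Gamma_e$. Section 4 concerns its range, and Section 5 gives the algorithm and some examples. Proofs are collected in Section 6.

## 2. The Model

Let $X$ be a centered random element of a separable Hilbert space $H$, with covariance operator $\Gamma$. We write $(x\otimes y)(z)=\langle x,z\rangle y$, and $\|\cdot\|_{hs}$ for the Hilbert-Schmidt norm. The $\theta_j$ are taken $\Gamma$-orthonormal. Put

$$Z_j=\langle\theta_j,X\rangle,\qquad W=(Z_1,\ldots,Z_D,\varepsilon),\qquad m=D+1,$$

so that $Y=g(W)$. We keep the usual linearity condition, which holds whenever $X$ is Gaussian.

**Condition 1.** $E(X|Z_1,\ldots,Z_D)=\sum_{j=1}^DZ_j\Gamma\theta_j$.

Let $k>1$ be real and let $d$ be the largest integer smaller than $k$. The $C^k$ norm on a cube is the maximum of the sup norms of the derivatives of order at most $d$ and of the $(k-d)$-Hölder constants of those of order $d$. On $[-R,R]^m$ it is denoted by $\|\cdot\|_{k,R}$. For $0<\gamma\le1$ and $A\ge2$, consider the following assumptions.

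(A-1) $E(\varphi(Y)^2)\le A$, where $\varphi(Y)=E(\|X\|^2|Y)$.

(A-2) $W$ has a positive density $\pi$, $E\exp(|W|/A)\le A$, and $\|\log\pi\|_{k,R}\le AR^A$ for all $R\ge1$.

(A-3) $\|g\|_{k,R}\le AR^A$ for all $R\ge1$.

(A-4) $P(Y\in I)\le A|I|^\gamma$ for every interval $I$, where $|I|$ is its length.

Assumption (A-1) is weaker than a bound on $E\|X\|^4$. Assumption (A-2) holds for every $k$ when $W$ is a nondegenerate Gaussian vector. When $\gamma=1$, (A-4) says that $Y$ has a bounded density. We denote by $\mathcal P(k,\gamma,A)$ the set of laws of $(X,Y)$ that satisfy (1), Condition 1 and (A-1) to (A-4), and we put

$$\alpha=1-\frac{m}{k\gamma}.$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $D,k,\gamma,A$ and may change from line to line.

Since $r$ can jump, we measure its regularity by a $K$-functional, as is customary in approximation theory (DeVore (1998)). For $s:\mathbb R\to H$, let $V(s)$ be the supremum of $\sum_i\|s(y_{i+1})-s(y_i)\|^2$ over finite increasing sequences $(y_i)$, and define

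$$K(\tau)=\inf_s\big\{E\|r(Y)-s(Y)\|^2+\tau V(s)\big\}.$$

Step functions are dense in $L^2$, so $K(\tau)\to0$ as $\tau\to0$ whenever $E\|X\|^2<\infty$. The model supplies a rate.

**Theorem 2.1.** *If $k\gamma>m$, then every law in $\mathcal P(k,\gamma,A)$ satisfies*

$$K(\tau)\le C\tau^\alpha\{\log(1/\tau)\}^C,\qquad 0<\tau\le1/2.$$

The proof is in Appendix 6.1.

## 3. Estimation of the Conditional Covariance Operator

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be an i.i.d. sample. Sort it by increasing response, breaking ties by index, to obtain $(X_{(i)},Y_{(i)})$. For an integer $1\le L<n$, take nonrandom symmetric weights with

$$0\le a_{ij}\le 1/L,\qquad \sum_ja_{ij}=1,\qquad a_{ij}=0\ \text{ if } i=j\text{ or }|i-j|>2L.$$

Our estimate is

$$\widehat\Gamma_e=\frac1n\sum_{i,j}a_{ij}\,X_{(i)}\otimes X_{(j)}-\overline X\otimes\overline X.\tag{3}$$

Unlike the estimate of Ferré and Yao (2005), it smooths over ranks, omits the diagonal and needs no trimming. For example, one can cut the ranks into blocks of sizes between $L+1$ and $2L+1$, and give weight $1/(b-1)$ to distinct members of a block of size $b$. This is essentially the slicing estimate of Hsing and Carroll (1992) and Zhu and Ng (1995). The lag average of Klein and Rochet (2024) is closely related.

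Put

$$\Psi(X,Y)=X\otimes r(Y)+r(Y)\otimes X-r(Y)\otimes r(Y)-\Gamma_e.$$

**Theorem 3.1.** *Let $k\gamma>m$ and $L=\lceil\log n\rceil$. Then*

$$\sup_{\mathcal P(k,\gamma,A)}E\|\widehat\Gamma_e-\Gamma_e\|_{hs}\le C\big\{n^{-1/2}+n^{-\alpha}(\log n)^C\big\}.$$

*If $k\gamma>2m$, then under every law in $\mathcal P(k,\gamma,A)$,*

$$\widehat\Gamma_e-\Gamma_e=\frac1n\sum_{i=1}^n\Psi(X_i,Y_i)+o_p(n^{-1/2})\tag{4}$$

*in Hilbert-Schmidt norm. In particular, $\sqrt n(\widehat\Gamma_e-\Gamma_e)$ has a centered Gaussian limit with covariance $\mathrm{Var}(\Psi)$.*

No estimate does substantially better, even when the link is the only unknown.

**Theorem 3.2.** *Fix a centered Gaussian law for $X$ and the directions $\theta_j$, and let $\varepsilon$ be standard normal. Let $k\gamma>m$. There are $A_0$ and $c>0$, depending on these choices and on $k,\gamma$, with the following property. For $A\ge A_0$, all large $n$ and every estimate $\widetilde\Gamma$, some link gives a law in $\mathcal P(k,\gamma,A)$ under which*

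$$P\Big(\|\widetilde\Gamma-\Gamma_e\|_{hs}\ge c\,\{n^{-1/2}+n^{-\alpha}\log n\}\Big)\ge c.$$

For $k'>k$ we have $\mathcal P(k',\gamma,A)\subset\mathcal P(k,\gamma,CA)$. When $k\gamma\le m$, Theorem 3.2 can therefore be applied with $k'$ slightly larger than $m/\gamma$. This gives the threshold for all $k$.

**Corollary 3.1.** *For $A$ large enough, an estimate of $\Gamma_e$ that is $\sqrt n$-consistent uniformly over $\mathcal P(k,\gamma,A)$ exists if and only if $k\gamma>2(D+1)$. If $k\gamma\le D+1$ and $\delta>0$, the rate $n^{-\delta}$ cannot be attained uniformly once $A$ is large enough.*

We do not determine the power of the logarithm. The factor $\log n$ in Theorem 3.2, which decides the case $k\gamma=2m$, uses the polynomial growth allowed by (A-3). Also, the noise enters the least favorable links nonadditively, and we do not claim the same lower bound for additive noise.

Theorem 3.1 is a consequence of Theorem 2.1 and the next result, in which model (1) plays no role.

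**Theorem 3.3.** *Under (A-1) alone,*

$$E\|\widehat\Gamma_e-\Gamma_e\|_{hs}\le8\sqrt{A/n}+6K(L/n).$$

*If $L\to\infty$, $L/n\to0$ and $\sqrt n\,K(L/n)\to0$, then (4) holds.*

This also covers every law admitted by Ferré and Yao (2005).

**Corollary 3.2.** *Assume (A-1) and (2), and let $f$ and $r$ be of class $C^l$ with bounded $l$th derivatives, for some $l\ge2$. Then (4) holds with $L=\lceil\log n\rceil$.*

These results are proved in Appendices 6.2 to 6.4. Coordinate by coordinate, $\Psi$ is the efficient influence function in the unrestricted model (Doksum and Samarov (1995), Klein, Lagnoux, Nguyen and Rochet (2024)). Its covariance exceeds $\mathrm{Var}(r(Y)\otimes r(Y))$, the expression in Theorem 3.2 of Ferré and Yao (2005), by the covariance of $e\otimes r(Y)+r(Y)\otimes e$, where $e=X-r(Y)$. An estimate that is regular in that model cannot avoid this term.

## 4. Estimation of the Image of the EDR Space

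Under (1) and Condition 1, the independence of $X$ and $\varepsilon$ gives

$$r(Y)=\sum_{j=1}^DE(Z_j|Y)\,\Gamma\theta_j.\tag{5}$$

Thus $\Gamma_e$ has rank $q\le D$, and when $q=D$ its range is the image of the EDR space under $\Gamma$. Recovering the EDR space from this image is an ill-posed problem, for which we claim no parametric rate; see Forzani and Cook (2007), Cook, Forzani and Yao (2010) and Chen et al. (2023).

The range itself is not subject to the threshold of Section 3. Suppose $q\ge1$. Let $\Pi$ be the orthogonal projector on the range, $\Gamma_e^+$ the Moore-Penrose inverse, and $\widehat\Pi$ the eigenprojector for the $q$ largest eigenvalues of $\widehat\Gamma_e$.

**Theorem 4.1.** *Assume (1), Condition 1 and (A-1), and let $L\to\infty$ and $L/n\to0$. Then, with $\xi_i=X_i-\Pi X_i$,*

$$\widehat\Pi-\Pi=\frac1n\sum_{i=1}^n\big\{\xi_i\otimes\Gamma_e^+r(Y_i)+\Gamma_e^+r(Y_i)\otimes\xi_i\big\}+o_p(n^{-1/2}).$$

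The proof is in Appendix 6.5. The link is only assumed measurable. Hence, for convergence in distribution, the stability condition of Chen et al. (2023) is not needed. What the smoothness of the link governs is the estimation of $\Gamma_e$ within its range, that is, of the variance explained in each direction.

## 5. Applications

### 5.1. Algorithm

With block weights, (3) is computed as follows.

1. Sort the sample by $Y$ and set $L=\lceil\log n\rceil$.
2. Form consecutive blocks of size $L+1$, adding any remainder to the last block.
3. Average the unbiased covariance operators of $X$ within the blocks, with weights proportional to the block sizes.
4. Subtract this average from $n^{-1}\sum_i(X_i-\overline X)\otimes(X_i-\overline X)$.

The result is unchanged by a strictly increasing transformation of $Y$. It is therefore enough that (A-3) and (A-4) hold after such a transformation.

### 5.2. Examples

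Let $X$ be Gaussian and $\varepsilon$ standard normal. In the linear model $Y=Z_1+\varepsilon$, the left side of (2) is at least a multiple of $\sqrt n\,e_n$, which diverges. Theorem 3.1 applies with $\gamma=1$. It applies in the same way to the model simulated by Ferré and Yao (2005), which is the sum of a sine of one index, a second index and the noise.

More generally, (4) holds whenever $g$ is infinitely differentiable, each derivative has polynomial growth, and (A-4) is true for some $\gamma>0$. This includes every nonconstant polynomial link, for which $\gamma$ can be taken as the reciprocal of the degree (Carbery and Wright (2001)). For instance, if $Y=Z_1^3-3Z_1$, then $f$ is unbounded and $E(Z_1|Y=y)$ jumps from $-1$ to $2$ at $y=2$, yet the central limit theorem holds.

## 6. Appendix-Technical Results

### 6.1. Proof of Theorem 2.1

Note that $k>m$. Put $\vartheta_0=(1-\alpha)/2$, fix an integer $p$ with $(2p-1)\vartheta_0>1$, and let $\kappa(u)=(1+u^2)^{-p}$.

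In this subsection $I$ is a half-open dyadic interval, with length $t$, center $y_I$ and parent $I^+$. Define

$$\kappa_I(y)=\kappa((y-y_I)/t),\qquad \psi_I=\kappa_I-\tfrac12\kappa_{I^+}.$$

We have $\kappa_I\ge c1_I$, $\kappa_{I^+}\le C\kappa_I$ and $\sum_{|I|=t}\kappa_I\le C$. Moreover $\kappa_I(y')\le C\kappa_I(y)$ when $|y-y'|\le t$. For every $j\ge0$,

$$\int\psi_I^{(j)}(y)\,dy=0,\qquad \frac{t^j}{j!}\,|\psi_I^{(j)}|\le C2^j\kappa_I,\tag{6}$$

where the bound is Cauchy's inequality on discs of radius $t/2$.

We write $\nu(u)=\int u\,d\nu$. A finite measure on $\mathbb R$ is called *unimodal* if it is a point mass, or if it has a density $u$ whose level sets $\{u>s\}$ are intervals.

**Lemma 6.1.** *Let $P$ and $u$ be polynomials of degree at most $d$ on a cube $Q\subset\mathbb R^m$. The image under $P$ of the measure $\max(u,0)1_Q\,dw$ is a sum of at most $C(m,d)$ unimodal measures.*

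**Proof.** We may take $Q=[0,1]^m$. The distribution function $F(y)$ of the image is the volume of

$$\{(w,s):w\in Q,\ 0<s<u(w),\ P(w)\le y\}.$$

These sets form a semialgebraic family, with $y$ and the coefficients of $P$ and $u$ as parameters. Comte, Lion and Rolin (2000) prove that the finite volumes of the fibres of a globally subanalytic family are given by a polynomial in globally subanalytic functions of the parameters and in their logarithms. Hence $F$ is definable, jointly in all parameters, in the structure $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal (van den Dries and Miller (1994)).

We use two standard properties of o-minimal structures (van den Dries (1998), Chapters 3 and 7). First, a definable function of one variable is, outside a finite set, locally $C^2$ with a second derivative of constant sign, possibly zero. Second, the finite sets in a definable family have bounded cardinality.

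Apply the second property to the set of points at which $F$ fails to have the local behavior just described. We obtain at most $C(m,d)$ points such that $F'$ exists and is monotone on each complementary interval. The restrictions of the measure to these points and intervals are unimodal. $\square$

**Lemma 6.2.** *Let $\nu$ be unimodal and $\vartheta_0\le\vartheta\le1$. For each $I$ of length $t$, let $\chi_I$ satisfy $|\chi_I|\le\kappa_I$ and $\int\chi_I\,dy=0$, and let $M_I>0$ satisfy $\nu(\kappa_I)\le M_I\le S$. Then*

$$\sum_{|I|=t}|\nu(\chi_I)|\,M_I^{\vartheta-1}\le CS^\vartheta.$$

**Proof.** By scaling, take $t=1$. Every interval of length one has mass at most $S'=CS$. If $\nu'\le\nu$ is carried by such an interval, then

$$\sum_I|\nu'(\chi_I)|M_I^{\vartheta-1}\le\sum_I\nu'(\kappa_I)^\vartheta\le CS^\vartheta,$$

since $2p\vartheta>1$. This covers point masses. If $\nu$ has density $u$, it also covers the part $\max(u-S',0)$, because $\{u>S'\}$ is an interval of length at most one.

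The remaining part is $\min(u,S')=\int_0^{S'}1_{\Lambda_s}\,ds$, where $\Lambda_s=\{u>s\}$. Let $\Lambda$ be a bounded interval of positive length, and let $\delta_I$ be the distance from $y_I$ to its nearest endpoint. We claim that

$$\Big|\int_\Lambda\chi_I\Big|\Big(\int_\Lambda\kappa_I\Big)^{\vartheta-1}\le C(1+\delta_I)^{-(2p-1)\vartheta}.\tag{7}$$

If $y_I\notin\Lambda$ or $\delta_I\le1$, bound the left side by $(\int_\Lambda\kappa_I)^\vartheta$. Otherwise $\int_\Lambda\kappa_I\ge c$ and $|\int_\Lambda\chi_I|=|\int_{\Lambda^c}\chi_I|\le C\delta_I^{1-2p}$. This proves (7).

The right side of (7) has a bounded sum over $I$. Since $M_I\ge s\int_{\Lambda_s}\kappa_I$, the remaining part contributes at most $C\int_0^{S'}s^{\vartheta-1}ds\le CS^\vartheta$. $\square$

Now let $R\ge2$, let $\mu$ be the restriction of the law of $W$ to $[-R,R]^m$, and put $M_I=\int\kappa_I(g)\,d\mu>0$. By (A-4), $M_I\le Ct^\gamma$.

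**Lemma 6.3.** *Let $\phi(w)=1$ or $\phi(w)=w_i/R$. For dyadic $t\le1$ and $\vartheta_0\le\vartheta\le1$,*

$$\sum_{|I|=t}\Big|\int\phi\,\psi_I(g)\,d\mu\Big|\,M_I^{\vartheta-1}\le R^C\,t^{\gamma\vartheta-m/k}.$$

**Proof.** Divide $[-R,R]^m$ into equal cubes whose side lies between $\rho/2$ and $\rho$, where $\rho=c\,t^{1/k}R^{-A}$. There are at most $R^Ct^{-m/k}$ cubes. It suffices to show that each cube $Q$ contributes at most $Ct^{\gamma\vartheta}$.

Let $\|\cdot\|_Q$ be the $C^k$ norm after $Q$ has been rescaled to the unit cube, multiplied by a constant that makes it submultiplicative. Let $P$ be the Taylor polynomial of $g$ of degree $d$ at the center of $Q$, and let $\pi_Q=\min_Q\pi$. If the constant in $\rho$ is small enough, (A-2) and (A-3) give

$$\|g-P\|_Q\le CR^A\rho^k\le t/4,\qquad \|\log(\pi/\pi_Q)\|_Q\le CR^A\rho\le C.$$

Therefore $u_j=\phi\,\pi\,\{(g-P)/t\}^j$ satisfies $\|u_j\|_Q\le C4^{-j}\pi_Q$. The Taylor series of $\psi_I$ at $P(w)$ converges at $g(w)$ by (6), so

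$$\int_Q\phi\,\psi_I(g)\,d\mu=\sum_{j\ge0}\int_Q\frac{t^j}{j!}\,\psi_I^{(j)}(P)\,u_j\,dw.\tag{8}$$

We next decompose $u_j$ into polynomial pieces. Let $u_{j,Q}$ be its Taylor polynomial of degree $d$ at the center of $Q$. For a dyadic subcube $Q'$ of generation $l\ge1$, let $u_{j,Q'}$ be its Taylor polynomial at the center of $Q'$ minus that at the center of the parent cube. Then, almost everywhere on $Q$,

$$u_j=\sum_{l\ge0}\ \sum_{Q'\text{ of generation }l}u_{j,Q'}1_{Q'},\qquad \sup_{Q'}|u_{j,Q'}|\le C4^{-j}2^{-lk}\pi_Q.$$

Apply Lemma 6.1 on $Q'$ to the weights $\pm4^j2^{lk}u_{j,Q'}$. They are bounded by $C\pi$, and $|g-P|\le t/4$. Hence every resulting unimodal measure $\nu$ satisfies

$$\nu(\kappa_I)\le C\int_Q\kappa_I(P)\,d\mu\le CM_I.$$

By (6), Lemma 6.2 applies after division by constants, with $S=Ct^\gamma$. It gives

$$\sum_{|I|=t}\Big|\int_{Q'}\frac{t^j}{j!}\,\psi_I^{(j)}(P)\,u_{j,Q'}\,dw\Big|\,M_I^{\vartheta-1}\le C2^{-j}2^{-lk}t^{\gamma\vartheta}.$$

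There are $2^{lm}$ cubes of generation $l$, and $k>m$. Summing over $Q'$, $l$ and $j$ in (8) proves the lemma. $\square$

We now prove the theorem. By (A-2), we can choose $R=C\log(1/\tau)\ge2$ so that the event $\mathcal E=\{W\in[-R,R]^m\}$ satisfies

$$E\{(|W|+R)^21_{\mathcal E^c}\}\le\tau.$$

Fix $i\le D$ and let $\phi=w_i/R$. Let $\nu$ be the image of $\mu$ under $g$, and let $b(y)$ be the conditional mean of $\phi$ given $g=y$ under $\mu$. Put $b_I=\nu(b\kappa_I)/M_I$. Both $b$ and $b_I$ lie in $[-1,1]$.

Since $\int(\phi-b_{I^+})\kappa_{I^+}(g)\,d\mu=0$, we have

$$M_I(b_I-b_{I^+})=\int(\phi-b_{I^+})\,\psi_I(g)\,d\mu.$$

Lemma 6.3 and the inequality $\min(M_I,\tau)\le\tau^{1-\vartheta}M_I^\vartheta$ yield

$$\sum_{|I|=t}\min(M_I,\tau)\,|b_I-b_{I^+}|\le R^C\tau^\alpha\,(t^\gamma/\tau)^{\vartheta-(1-\alpha)}.$$

Take $\vartheta=1$ when $t^\gamma\le\tau$, and $\vartheta=\vartheta_0$ otherwise. Summing the two geometric series gives

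$$\sum_{|I|<1}\min(M_I,\tau)\,|b_I-b_{I^+}|\le R^C\tau^\alpha.\tag{9}$$

Consider the operators $T_tu=\sum_{|I|=t}1_I\,\nu(u\kappa_I)/M_I$. They are uniformly bounded on $L^1(\nu)$, because $\nu(I)\le CM_I$ and $\sum_{|I|=t}\kappa_I\le C$. For Lipschitz $u$, the bound $\sum_{|I|=t}|y-y_I|\kappa_I(y)\le Ct$ shows that $T_tu\to u$ in $L^1(\nu)$ as $t\to0$. By density, this holds for all $u\in L^1(\nu)$. Consequently, summing generation by generation,

$$b=\sum_{|I|=1}b_I1_I+\sum_{|I|<1}(b_I-b_{I^+})1_I\qquad\text{in }L^1(\nu).$$

In the first sum, keep the intervals that meet the support of $\nu$. By (A-3), there are at most $R^C$ of them. In the second sum, keep the finitely many intervals with $M_I>\tau$. Truncate the resulting function to $[-1,1]$ and call it $s$.

Truncation increases neither the total variation nor the distance to $b$. Also, $(b-s)^2\le2|b-s|$, and $V(s)$ is at most twice the total variation of $s$. Thus (9) gives

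$$\int(b-s)^2d\nu+\tau V(s)\le R^C\tau+C\sum_{|I|<1}\min(M_I,\tau)|b_I-b_{I^+}|\le R^C\tau^\alpha.$$

Finally,

$$E(Z_i|Y)-Rs(Y)=R\,P(\mathcal E|Y)\,(b-s)(Y)+E\{(Z_i-Rs(Y))1_{\mathcal E^c}|Y\}.$$

The mean square of this variable is at most $2R^2\int(b-s)^2d\nu+2\tau$. Insert these $D$ approximations in (5). Since $\|\Gamma\theta_i\|^2=\|E(Z_iX)\|^2\le E\|X\|^2\le\sqrt A$, we obtain $K(\tau)\le R^C\tau^\alpha$. $\square$

### 6.2. Proof of Theorems 3.3 and 3.1

Write $r_i=r(Y_{(i)})$, $e_i=X_{(i)}-r_i$, $v=\varphi-\|r\|^2$ and $v_i=v(Y_{(i)})$. Given the responses, the $e_i$ are independent and centered, with second moments $v_i$. The weights are symmetric and their rows sum to one, so

$$\widehat\Gamma_e-\Gamma_e=\frac1n\sum_i\Psi(X_i,Y_i)-B_n+F_n+F_n^*+U_n-\overline X\otimes\overline X.\tag{10}$$

Here, with $\delta_i=\sum_ja_{ij}(r_j-r_i)$,

$$B_n=\frac1{2n}\sum_{i,j}a_{ij}(r_i-r_j)\otimes(r_i-r_j),\qquad F_n=\frac1n\sum_ie_i\otimes\delta_i,\qquad U_n=\frac1n\sum_{i,j}a_{ij}\,e_i\otimes e_j.$$

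For any function $s$, put $s_i=s(Y_{(i)})$. Splitting the indices into classes modulo $l$ gives $\sum_i\|s_{i+l}-s_i\|^2\le lV(s)$. Hence $\sum_{i,j}a_{ij}\|s_i-s_j\|^2\le6LV(s)$. We also have

$$\|r_i-r_j\|^2\le2\|s_i-s_j\|^2+4\|r_i-s_i\|^2+4\|r_j-s_j\|^2.$$

As $B_n$ is nonnegative, taking the infimum over $s$ yields

$$E\|B_n\|_{hs}\le E\,\mathrm{tr}\,B_n\le6K(L/n).\tag{11}$$

The terms of $U_n$ that belong to different unordered pairs are orthogonal. Therefore

$$E\|U_n\|_{hs}^2\le\frac2{n^2}E\sum_{i,j}a_{ij}^2v_iv_j\le\frac{2}{n^2L}E\sum_iv_i^2\le\frac{2A}{nL}.\tag{12}$$

Next, $nE\|F_n\|_{hs}^2=n^{-1}E\sum_iv_i\|\delta_i\|^2$. By Jensen's inequality and (11),

$$\frac1nE\sum_i\|\delta_i\|^2\le12K(L/n),\qquad \frac1nE\sum_i\|\delta_i\|^4\le16A.$$

For every $M\ge0$, splitting according to whether $v_i\le M$ gives

$$nE\|F_n\|_{hs}^2\le12M\,K(L/n)+4\sqrt A\,\big\{E\,v(Y)^21_{\{v(Y)>M\}}\big\}^{1/2}.\tag{13}$$

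Lastly, $E\|\Psi\|_{hs}^2\le E\{\|r(Y)\|^4+4v(Y)\|r(Y)\|^2\}\le2A$ and $E\|\overline X\|^2\le\sqrt A/n$. Together with (10) to (13), taken at $M=0$, these bounds prove the inequality in Theorem 3.3.

Suppose now that $L\to\infty$ and $L/n\to0$. In (13), let $n\to\infty$ and then $M\to\infty$. With (12), this gives

$$\widehat\Gamma_e=\Gamma_e-B_n+\frac1n\sum_i\Psi(X_i,Y_i)+o_p(n^{-1/2}).\tag{14}$$

If $\sqrt nK(L/n)\to0$, then (11) and (14) imply (4). This proves Theorem 3.3.

For Theorem 3.1, Theorem 2.1 gives $K(L/n)\le Cn^{-\alpha}(\log n)^C$, and $k\gamma>2m$ is equivalent to $\alpha>1/2$. The Gaussian limit follows from the central limit theorem in the Hilbert space of Hilbert-Schmidt operators. $\square$

### 6.3. Proof of Corollary 3.2

Here constants may depend on the law. Let $u$ have a bounded $l$th derivative and let $I$ be an interval of length at most one. Taylor's formula and the equivalence of norms on polynomials of degree less than $l$ give

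$$\sup_I\|u\|+|I|\sup_I\|u'\|\le C\Big(\frac1{|I|}\int_I\|u\|+|I|^l\Big).\tag{15}$$

For $H$-valued $u$, apply the scalar inequality to $\langle u,x\rangle$ with $\|x\|=1$. Taking $u=f$ and $|I|=1$ shows that $f'$ is bounded.

Divide the line into intervals of length $ce_n$, and keep those that meet $\{f\ge e_n\}$. If $c$ is small, then $f\ge e_n/2$ on each of them, so there are at most $Ce_n^{-2}$. Let $s=r$ on these intervals and $s=0$ elsewhere. By (2), $E\|r(Y)-s(Y)\|^2=o(n^{-1/2})$.

An increasing sequence enters and leaves each interval at most once. Hence (15) gives

$$V(s)\le C\sum_I\Big(\sup_I\|r\|+|I|\sup_I\|r'\|\Big)^2\le C\sum_I\Big(e_n^{-2}\int_I\|r\|^2f+e_n^{2l}\Big)\le Ce_n^{-2}.$$

As $c_2<1/4$, we have $(L/n)V(s)=o(n^{-1/2})$, and Theorem 3.3 applies. $\square$

### 6.4. Proof of Theorem 3.2

Now $W$ is standard normal in $\mathbb R^m$. Condition 1, (A-1) and (A-2) hold for large $A$, whatever the link. It is enough to prove the lower bound for the bounded linear functional

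$$T=\langle\Gamma_e\theta_1,\theta_1\rangle=E\{E(Z_1|Y)^2\}.$$

We may treat the two terms of the rate separately. For the link $g(w)=bw_1+w_m$ we have $T=b^2/(1+b^2)$. The samples with $b=1$ and $b=1+n^{-1/2}$ have Kullback-Leibler divergence $1/2$, and the two-point argument gives the term $n^{-1/2}$.

For the other term, $n$ is large and constants depend only on $m,k,\gamma$. Let $J$ be the smallest even integer such that $N=2^{mJ}\ge n^{1-\alpha}(\log n)^4$. Put

$$\lambda=\tfrac12(1-1/J),\qquad\rho=\lambda^J,\qquad h=\rho^k.$$

Then

$$J\asymp\log n,\qquad \rho^{-m}\asymp N\asymp n^{1-\alpha}(\log n)^4,\qquad h^{-\gamma}\le nJ^C.\tag{16}$$

*Step 1. Nested cubes with disjoint images.* Divide $U=[0,1]^m$ into $2^m$ cells of side $1/2$. Attach to each cell an interval $[v,v+2^{-k}]$ lying in the interior of its projection on the last axis. Since $2^{m-1}2^{-k}<1/2$, these intervals can be chosen disjoint, independently of $J$.

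In each cell take the concentric cube of side $\lambda$, with lowest corner $x^0$, and put $\ell(x)=v+\lambda^{k-1}(x_m-x_m^0)$. Let $\chi$ be a product of smooth one-dimensional cutoffs, each monotone in each margin, with $\chi=1$ on this cube and $\chi=0$ near the boundary of the cell. The margins have width $1/(4J)$, so $\chi$ can be chosen with $C^k$ norm at most $J^C$. On the cell define

$$G_1=(1-\chi)x_m+\chi\ell.$$

For large $J$, $\ell-x_m$ is positive in the lower margin of the last coordinate and negative in the upper one. Thus $(\ell-x_m)\partial_m\chi\ge0$, and $\partial_mG_1\ge\lambda^{k-1}$. Also $G_1=x_m$ near the boundary of $U$, so $G_1$ maps $U$ onto $[0,1]$.

We iterate this construction. Suppose that $G_j=v+\lambda^{jk}\xi_m$ on each of $2^{mj}$ cubes $\{x^0+\lambda^j\xi:\xi\in U\}$, called the cubes of level $j$, whose images are disjoint intervals. Define $G_{j+1}=v+\lambda^{jk}G_1(\xi)$ on these cubes and $G_{j+1}=G_j$ elsewhere.

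Each step adds rescaled copies of $G_1-x_m$ with disjoint supports, so $G_J$ has $C^k$ norm at most $J^C$. It is smooth and strictly increasing in $x_m$. At level $J$ we have $N$ cubes $Q_i=x^i+\rho U$, on which $G_J=v_i+h\xi_m$. The intervals $I_i=[v_i,v_i+h]$ are disjoint.

Under Lebesgue measure on $U$, the density of $G_j$ is at most

$$\sum_{l=0}^j\lambda^{l(m-1)}\lambda^{-(l+1)(k-1)}\le C\lambda^{j(m-k)}.\tag{17}$$

Indeed, a given value is taken in at most one cube of level $l$, where $U$ has level zero. That cube has cross-section $\lambda^{l(m-1)}$. At its points that belong to no cube of level $l+1,\ldots,j$, we have $\partial_mG_j\ge\lambda^{(l+1)(k-1)}$.

*Step 2. Switches in the smallest cubes.* Fix a smooth nondecreasing $\eta_0:[0,1]\to[0,1]$ that is the identity near the endpoints and is constant on $[1/3,2/3]$. Put

$$\eta(u)=\frac{u}{4J^2}+\Big(1-\frac1{4J^2}\Big)\eta_0(u).$$

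Fix a smooth $\chi_0$ with values in $[0,1]$, compactly supported in $(0,1)^{m-1}$ and equal to one on a set of measure at least $1/2$. The functions

$$\chi_l(\xi)=\chi_0(J^2\xi_1-l+1,\xi_2,\ldots,\xi_{m-1}),\qquad l=1,\ldots,J^2,$$

have disjoint supports. For $\omega\in\{0,1\}^{N\times J^2}$, let $G^\omega=G_J$ outside the $Q_i$, and on $Q_i$ let

$$G^\omega=v_i+h\Big\{\xi_m+\sum_l\omega_{il}\,\chi_l(\xi)\,(\eta(\xi_m)-\xi_m)\Big\}.\tag{18}$$

The $C^k$ norm of $G^\omega$ is still at most $J^C$.

Let $t_i=\sum_l\omega_{il}$. The switches are translates of one another. Hence, for uniform $\xi$, the expression in braces has a density of the form $1+t_i\beta$ on $[0,1]$, with $\beta$ independent of $\omega$ and $i$. Its derivative in $\xi_m$ is at least $1/(4J^2)$, so

$$0\le1+t\beta\le4J^2,\qquad 0\le t\le J^2.\tag{19}$$

One active switch produces a density of at least $4J^2/(2J^2)=2$ on $\Lambda=\eta([1/3,2/3])$. Therefore

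$$\beta\ge1\ \text{ on }\Lambda,\qquad|\Lambda|=1/(12J^2).\tag{20}$$

We also have, for every interval $I$,

$$\mathrm{Leb}\{x\in U:G^\omega(x)\in I\}\le J^C\rho^m(|I|/h)^\gamma.\tag{21}$$

For $|I|\le h$, this follows from the density bound $CJ^2\rho^m/h$ given by (17) and (19).

Suppose next that $\lambda^{(j+1)k}<|I|\le\lambda^{jk}$ with $0\le j<J$. Then $I$ meets the images of at most two cubes of level $j$, and $G^\omega=G_j$ outside the cubes of that level. By (17), the left side of (21) is at most

$$C\lambda^{jm}\le C|I|^{m/k}=C\rho^m(|I|/h)^{m/k}.$$

The last bound is trivial for $|I|>1$. Since $m/k<\gamma$, (21) follows.

*Step 3. The links.* Let $w^*=(1,0,\ldots,0,R)$, where $R>0$ is defined by

$$\pi(w^*)(\rho/J)^m=1/n.$$

By (16), $\pi(w^*)=n^{-\alpha+o(1)}$, so $R\asymp\sqrt J$. Let $B^+=w^*+U/J$, and let $B^-$ be its reflection under $w_1\mapsto-w_1$. On both boxes, $\pi(w^*)/2\le\pi\le\pi(w^*)$.

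Define $g^0_\omega(w)=w_m$ outside the boxes. At $w^*+x/J\in B^+$ set $g^0_\omega=R+G^\omega(x)/J$, and at the reflected point set $g^0_\omega=R+G_J(x)/J$. This function is smooth. Our links are

$$g_\omega=\sigma\circ g^0_\omega,\qquad\sigma(y)=y+y^{2b+1},$$

with an integer $b$ to be chosen.

The complement of the boxes contributes at most $\min(1,|I|)\le|I|^\gamma$ to $P(Y\in I)$. On $[R,\infty)$ we have $\sigma'\ge R^{2b}$. By (16) and (21), the boxes contribute at most $J^CR^{-2b\gamma}|I|^\gamma$, with $C$ independent of $b$. Fix $b$ so large that this is at most $|I|^\gamma$. Then (A-4) holds.

For $1\le R'<R$, the link equals $\sigma(w_m)$ on $[-R',R']^m$. For $R'\ge R$, the norm $\|g_\omega\|_{k,R'}$ is bounded by a fixed power of $JR'$, and $J\le CR'^2$. Thus (A-3) holds with $A$ independent of $n$ and $\omega$.

*Step 4. The functional.* The variable $S=J(g^0_\omega(W)-R)$ is a one-to-one function of $Y$. Let $f_\omega$ be its density and put $p_\omega(s)=E(Z_1|S=s)f_\omega(s)$. Then $T=\int p_\omega^2/f_\omega$.

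For $\omega=0$, the link is even in $w_1$, so $p_0=0$. Row $i$ of $\omega$ affects $f_\omega$ and $p_\omega$ only on $I_i$. Consequently $T=\sum_iT_i$, where $T_i=\int_{I_i}p_\omega^2/f_\omega$ depends only on that row.

Put

$$d_i=\pi(w^*+x^i/J)\,\frac{(\rho/J)^m}{h}\asymp\frac1{nh},\qquad \zeta_i=1+x_1^i/J\in[1,2].$$

On $w^*+Q_i/J$, both $\pi$ and $w_1$ have relative variation $O(\rho)$. Almost everywhere on $I_i$,

$$\tfrac32d_i\le f_0\le Cd_i.\tag{22}$$

The lower bound comes from the two copies of $Q_i$. For the upper bound, the boxes contribute at most $Cd_i$ by (17). Their complement contributes at most $C\pi(w^*)\le CJ^m\rho^{k-m}d_i=o(d_i)$.

At $s=v_i+hu$, (18) and (19) give

$$f_\omega=f_0+d_it_i\beta(u)+O(J^2\rho d_i),\qquad p_\omega=\zeta_id_it_i\beta(u)+O(J^2\rho d_i).$$

Write $z=d_i\beta(u)/f_0(v_i+hu)$. By (19) and (22), $1+tz\ge1/3$ and $|tz|\le4J^2$ for $0\le t\le J^2$. Hence $0\le T_i\le J^C/n$, and

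$$T_i=\zeta_i^2h\int_0^1f_0(v_i+hu)\Big\{t_iz-1+\frac1{1+t_iz}\Big\}du+O(J^C\rho/n).\tag{23}$$

*Step 5. Two priors.* Under each of the priors $\mathbb P_0$ and $\mathbb P_1$, the rows of $\omega$ are independent. To generate a row, draw $j\in\{-J,\ldots,J\}$ with probability $2^{1-2J}\binom{2J}{J+j}$, allowing only even $j$ under $\mathbb P_0$ and only odd $j$ under $\mathbb P_1$. Then activate a uniformly chosen set of $j^2$ switches. The device of placing alternating weights on squares is familiar from Špalek (2008).

The sum $\sum_j(-1)^j\binom{2J}{J+j}j^{2l}$ is a finite difference of order $2J$. It equals zero for $l<J$ and, as $J$ is even, $(2J)!$ for $l=J$. This has two consequences.

First, given $j$, the probability that $l$ specified switches are all active is a polynomial of degree $l$ in $j^2$. Thus any collection of fewer than $J$ switches in a row has the same joint law under the two priors.

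Second,

$$\sum_{j=-J}^J(-1)^j\binom{2J}{J+j}\frac1{1+j^2z}=\frac{(2J)!\,z^J}{\prod_{j=1}^J(1+j^2z)}.\tag{24}$$

Indeed, over the displayed denominator the left side has a numerator of degree at most $J$, and its power series begins with $(2J)!z^J$.

For the values of $z$ in (23), the right side of (24) is nonnegative, because $J$ is even. For $u\in\Lambda$ we have $z\ge c$ by (20) and (22), and the right side equals

$$\binom{2J}{J}\prod_{j=1}^J\Big(1+\frac1{j^2z}\Big)^{-1}\ge c\,4^JJ^{-1/2}.$$

The affine terms in (23) have the same mean under both priors. Since $\rho$ decreases as a power of $n$, it follows that

$$\mathbb E_0T_i-\mathbb E_1T_i\ge cJ^{-1/2}hd_i|\Lambda|-J^C\rho/n\ge cJ^{-5/2}/n.$$

Summing over $i$, we obtain

$$\Delta=\mathbb E_0T-\mathbb E_1T\ge cNJ^{-5/2}/n\ge c\,n^{-\alpha}(\log n)^{3/2}.$$

Under either prior, $\mathrm{Var}(T)\le NJ^C/n^2=o(\Delta^2)$.

It remains to compare the two mixture laws of the sample. Condition on all the regressors and noise variables, whose law does not depend on $\omega$. Each response is then determined by at most one switch. If every cube $w^*+Q_i/J$ contains fewer than $J$ of the vectors $W_1,\ldots,W_n$, the responses have the same conditional law under both priors.

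Each such cube has probability at most $1/n$. The total variation distance between the mixtures is therefore at most

$$N\binom nJn^{-J}\le\frac{2^{mJ}}{J!}\longrightarrow0.$$

Given an estimate of $T$, test between the mixtures by comparing it with the midpoint of the two prior means. The two error probabilities sum to at least $1-o(1)$. By Chebyshev's inequality, $T$ is within $\Delta/4$ of its prior mean with probability $1-o(1)$. Hence, for some $\omega$, the estimation error is at least $\Delta/4$ with probability at least $1/2-o(1)$. $\square$

### 6.5. Proof of Theorem 4.1

Almost surely $r(Y)$ belongs to the range of $\Gamma_e$, so $B_n=\Pi B_n\Pi$. By (11), $B_n\to0$ in probability. With probability tending to one, $\Gamma_e-B_n$ is therefore nonnegative, has the same range as $\Gamma_e$, and has its positive eigenvalues bounded away from zero. Moreover $(\Gamma_e-B_n)^+\to\Gamma_e^+$ in probability.

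By (14), the operator $\Delta_n=\widehat\Gamma_e-(\Gamma_e-B_n)$ equals $n^{-1}\sum_i\Psi(X_i,Y_i)+o_p(n^{-1/2})$. The first-order expansion of an isolated eigenprojector (Kato (1966)), taken at $\Gamma_e-B_n$, gives

$$\widehat\Pi-\Pi=(\mathrm{Id}-\Pi)\Delta_n(\Gamma_e-B_n)^++(\Gamma_e-B_n)^+\Delta_n(\mathrm{Id}-\Pi)+O_p(n^{-1}).$$

Since $(\mathrm{Id}-\Pi)\Psi(X_i,Y_i)=r(Y_i)\otimes\xi_i$, the result follows. $\square$

## References

Bogachev, V. I., Kosov, E. D. and Zelenov, G. I. (2018). Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy-Landau-Littlewood inequality. *Trans. Amer. Math. Soc.* **370**, 4401-4432.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**, 233-248.

Chen, R., Tian, S., Huang, D., Lin, Q. and Liu, J. S. (2023). On the optimality of functional sliced inverse regression. arXiv:2307.02777.

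Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* **44**, 884-888.

Cook, R. D., Forzani, L. and Yao, A. F. (2010). Necessary and sufficient conditions for consistency of a method for smoothed functional inverse regression. *Statist. Sinica* **20**, 235-238.

Da Veiga, S., Loubes, J.-M. and Solís, M. (2011). Efficient estimation of conditional covariance matrices for dimension reduction. arXiv:1110.3238.

Dette, H. and Han, F. (2026). Efficient estimation of measures of functional dependence. arXiv:2610.25421.

DeVore, R. A. (1998). Nonlinear approximation. *Acta Numerica* **7**, 51-150.

Doksum, K. and Samarov, A. (1995). Nonparametric estimation of global functionals and a measure of the explanatory power of covariates in regression. *Ann. Statist.* **23**, 1443-1473.

Ferré, L. and Yao, A. F. (2003). Functional sliced inverse regression analysis. *Statistics* **37**, 475-488.

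Ferré, L. and Yao, A. F. (2005). Smoothed functional inverse regression. *Statist. Sinica* **15**, 665-683.

Forzani, L. and Cook, R. D. (2007). A note on smoothed functional inverse regression. *Statist. Sinica* **17**, 1677-1681.

Hsing, T. and Carroll, R. J. (1992). An asymptotic theory for sliced inverse regression. *Ann. Statist.* **20**, 1040-1061.

Kato, T. (1966). *Perturbation Theory for Linear Operators.* Springer, New York.

Klein, T., Lagnoux, A., Nguyen, T. M. N. and Rochet, P. (2024). Efficient influence functions for Sobol' indices under two designs of experiments. arXiv:2407.15468.

Klein, T. and Rochet, P. (2024). Efficiency of the averaged rank-based estimator for first order Sobol index inference. *Statist. Probab. Lett.* **207**, 110015.

Kosov, E. D. (2018). On fractional regularity of distributions of functions in Gaussian random variables. arXiv:1812.02416.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221-253.

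Li, K. C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**, 316-342.

Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press, Cambridge.

van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.* **85**, 19-56.

Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.* **1**, 514-517.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* **264**, 495-515.

Zhu, L. X. and Fang, K. T. (1996). Asymptotics for kernel estimate of sliced inverse regression. *Ann. Statist.* **24**, 1053-1068.

Zhu, L. X. and Ng, K. W. (1995). Asymptotics of sliced inverse regression. *Statist. Sinica* **5**, 727-736.
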